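\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Ob}{\mathbb{O}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
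\newcommand{\Vb}{\mathbb{V}}
\newcommand{\kc}{\kappa_{\mathrm{c}}}
\newcommand{\kf}{\kappa_{\mathrm{f}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{{\normalfont\texttt{NEST}}}
\newcommand{\tofu}{{\normalfont\texttt{TOFU}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{On Curvature and Optimal Regret\\ in Low-rank Tensor Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In low-rank tensor bandits, the mean reward is the inner product of an action tensor with an unknown order-$N$ tensor of mode length $d$ and multi-linear rank $r$. For general action sets, the \tofu{} algorithm of Shi, Shen and Sidiropoulos follows a short exploration phase with regret $\tilde O(d^2r^{N-2}\sqrt T)$. This work lowers the leading term, under the same assumptions, to
\[
\tilde O\Big(\big(d^{1/2}r^{N-1/2}+d^{3/2}r^{\min\{3,N-1\}/2}\big)\sqrt T\Big).
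\]
The proposed algorithm, \alg{} (Nested Exponential-weights Sampling for Tensors), expands the set of low-rank tensors around the exploration estimate and then learns the factor matrices and the core at two different rates. Lower bounds show that, when action sets may adapt to the past, the new coefficient is the best one depending only on $(d,r,N)$, up to a logarithmic factor. It exceeds the number of free parameters because the low-rank set is curved, and in a wide range of dimensions it is below the previously conjectured value $dr^{N-1}$. More generally, the optimal coefficient is determined for every truncation level $\rho\geq2$ in the main theorem on \tofu.
\end{abstract}

\section{Introduction}
Linear bandits \cite{lattimore2020bandit,abbasi2011improved} describe each available decision by a feature vector. Many decisions, however, combine several choices whose effects interact. A base station, for instance, may have to pick a beam, a frequency band and a user group together. Such features form a tensor, and when a few latent patterns drive the interactions, the unknown system tensor has low rank. It then has only about $r^N+dr$ free parameters among its $d^N$ elements, and one would like the regret to reflect this.

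Shi, Shen and Sidiropoulos \cite{shi2023high} formulated this problem for general, time-varying action sets. Their algorithm \tofu{} spends $T_1$ steps on an estimate of accuracy $\eta$ and then runs a linear bandit routine. Their main theorem states that, for each truncation level $\rho$,
\begin{equation}\label{eqn:tofu}
R(T)\le \tilde O\big(CT_1+d^{\rho-1}r^{N-\rho+1}\sqrt T+C(\eta/\omega)^\rho T\big),
\end{equation}
where $C$ bounds the norm of the system tensor and $\omega$ bounds its positive singular values from below. With $\rho=3$, the first and last terms can be made $\tilde O(T^{2/5})$, which leaves $d^2r^{N-2}\sqrt T$. They also proved a lower bound of order $r^N\sqrt T$, conjectured one of order $dr^{N-1}\sqrt T$, and asked whether the upper bound can be tightened. To our knowledge, their coefficient of $\sqrt T$ is still the best available in this setting; Appendix~\ref{sec:related} reviews the later literature.

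This work identifies the optimal coefficient. For $\rho\in\{2,\dots,N\}$, it is
\begin{equation}\label{eqn:kappa}
\kappa_\rho:=\sqrt{\kc^2+\kf^2},\qquad
\kc^2:=d^{\rho-2}r^{2N-\rho+2},\qquad
\kf^2:=d^{\rho}r^{\min\{\rho,\,N-\rho+2\}},
\end{equation}
where $\kc$ is the cost of learning the core and $\kf$ is the cost of learning the factor matrices. The contributions are as follows.

$\bullet$ A new algorithm, \alg, is designed. It uses the estimated core, which \tofu{} discards, to reduce the dimension of the problem. It then applies two nested levels of exponential weights, so that uncertainty about the core is charged only to the directions that the core can affect.

$\bullet$ The coefficient $d^{\rho-1}r^{N-\rho+1}$ in Eqn.~\eqref{eqn:tofu} is replaced by $\kappa_\rho$ (Theorem~\ref{thm:upper}). For $\rho=3$, the gain is at least of order $\sqrt{d/r}$ for every $N\geq3$. At fixed rank, the regret drops from $\tilde O(d^2\sqrt T)$ to $\tilde O(d^{3/2}\sqrt T)$.

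$\bullet$ A lower bound of order $\kappa_\rho\sqrt T$ is proved for every $\rho\geq 2$ (Theorem~\ref{thm:lower}). For $\rho=3$, it persists when the player may sample individual tensor elements at any time (Theorem~\ref{thm:minimax}). These lower bounds use action sets that depend on past observations. Table~\ref{tbl:summary} places the results next to earlier ones.

\begin{table}[htb]
\caption{Leading Regret Terms for Low-rank Tensor Bandits}
\label{tbl:summary}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c}
\hline
\textbf{Result} & \textbf{Regret}\\
\hline
Linear bandits after vectorization \cite{abbasi2011improved} & $\tilde O(d^N\sqrt T)$\\
G-ELTC \cite{li2025unified}; random contexts & $\tilde O(d^{N/3}r^{1/3}T^{2/3})$\\
\tofu{} \cite{shi2023high} & $\tilde O(d^2r^{N-2}\sqrt T)$\\
Lower bound of \cite{shi2023high} & $\Omega(r^N\sqrt T)$\\
\hline
\alg{} (Corollary~\ref{col:upper}) & $\tilde O\big((d^{1/2}r^{N-1/2}+(dr)^{3/2})\sqrt T\big)$\\
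Lower bound (Theorem~\ref{thm:minimax}); adaptive action sets & $\Omega\big((d^{1/2}r^{N-1/2}+(dr)^{3/2})\sqrt T\big)$\\
\hline
\end{tabular}

\smallskip
{\scriptsize The last two rows are written for $N\geq4$. For $N=3$, replace $(dr)^{3/2}$ by $d^{3/2}r$.}
\end{table}

\section{Problem Formulation}
\subsection{Preliminaries on Tensors}
The notation follows \cite{kolda2009tensor,shi2023high}. Tensors carry the element-wise inner product $\ip{\cdot}{\cdot}$ and the Frobenius norm $\|\cdot\|_F$, and $\|\cdot\|_\infty$ is the largest absolute element. The product $\Yc\times_nB$ applies the matrix $B$ to every mode-$n$ fiber of $\Yc$. For $S\subseteq[N]$, the matricization $\Mc_S(\Yc)$ indexes its rows by the modes in $S$ and its columns by the other modes, and $\Mc_n:=\Mc_{\{n\}}$. We use the facts
\begin{equation}\label{eqn:basic}
\|\Yc\times_nB\|_F\le\|B\|_2\|\Yc\|_F,\qquad
\Mc_S(\Yc\times_{n\in S}B_n)=\Big(\bigotimes\nolimits_{n\in S}B_n\Big)\Mc_S(\Yc).
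\end{equation}
The multi-linear rank lists the ranks of $\Mc_1(\Yc),\dots,\Mc_N(\Yc)$. If none exceeds $r$, then $\Yc$ has a Tucker decomposition $\Gc\times_{n\in[N]}U_n$, with a core $\Gc\in\Rb^{r\times\cdots\times r}$ and factors $U_n\in\Rb^{d\times r}$ having orthonormal columns.

\noindent\textbf{Additional notations.} The order $N\geq3$ is a constant, and $\lesssim$, $\gtrsim$ hide factors that depend only on $N$. For a subspace $L$, $P_L$ is the orthogonal projection onto $L$ and $\dist(\cdot,L)$ is the Euclidean distance to $L$. For a positive semidefinite matrix $\Sigma$, we write $\|x\|_\Sigma^2:=x^\top\Sigma x$.

\subsection{Tensor Bandits}
At step $t\in[T]$, the environment reveals a nonempty compact set $\Ab_t\subseteq\Rb^{d\times\cdots\times d}$ of tensors with Frobenius norm at most one. This set may depend on earlier actions and rewards, as is standard for optimistic linear bandit algorithms \cite{abbasi2011improved}. The player picks $\Ac_t\in\Ab_t$ and observes
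\[
y_t=\ip{\Ac_t}{\Xc}+\varepsilon_t,
\]
where $\|\Xc\|_F\le C$ and $\varepsilon_t$ is $1$-sub-Gaussian conditionally on everything before it. The regret is
\[
R(T):=\sum\nolimits_{t\in[T]}\Big(\max_{\Ac\in\Ab_t}\ip{\Ac}{\Xc}-\ip{\Ac_t}{\Xc}\Big).
\]

\subsection{The Low-rank Structure}
The following two conditions on the system tensor are those of \cite{shi2023high}. The player knows $r$, $C$ and $\omega$.
\begin{assumption}\label{aspt:rank}
The tensor $\Xc=\Gc\times_{n\in[N]}U_n$ has multi-linear rank $(r,\dots,r)$.
\end{assumption}
\begin{assumption}\label{aspt:sv}
For each $n$, the $r$-th singular value of $\Mc_n(\Xc)$ is at least $\omega>0$.
\end{assumption}
Let $\mathfrak X(C,\omega)$ be the set of tensors of norm at most $C$ that meet both conditions. It is nonempty only if $C\geq\sqrt r\,\omega$.

\section{The NEST Algorithm}\label{sec:alg}
\alg{} (Alg.~\ref{alg}) keeps the two-phase layout of \cite{jun2019bilinear,shi2023high}. Phase A is unchanged. The differences lie in what is extracted from its output and in how Phase B learns.

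\subsection{Phase A: Estimating the Subspaces and the Core}
The first $T_1$ steps collect data for a tensor regression routine \texttt{TRalg}. As in \cite{shi2023high}, only its accuracy matters.
\begin{assumption}\label{aspt:phaseA}
Phase A returns a Tucker decomposition $\hat\Xc=\hat\Gc\times_{n\in[N]}\hat U_n$, with $\hat U_n\in\Rb^{d\times r}$, such that $\|\hat\Xc-\Xc\|_F\le\eta$ for a known $\eta=\eta(T_1)$.
\end{assumption}
The description below takes $\eta\le\min\{1,\omega/2\}$. If $\eta>\omega/2$, Phase B may play arbitrarily. Otherwise, if $\eta>1$, it first divides the rewards and $\hat\Xc,C,\omega,\eta$ by $\eta$. We also change the orthonormal basis in each mode so that $\hat U_n$ consists of the first $r$ coordinate vectors. This preserves all inner products and singular values.

\subsection{From the Estimate to Two Dimension Constraints}\label{sec:geometry}
For a core $\Hc$ and a tuple $V=(V_1,\dots,V_N)$ of $(d-r)\times r$ matrices, define
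\[
\Yc(\Hc,V):=\Hc\times_{n\in[N]}\begin{bmatrix}I_r\\V_n\end{bmatrix}.
\]
With $\beta:=2\eta/\omega\le1$, the system tensor equals $\Yc(\Hc,V)$ for some pair in $\Hb\times\Vb$ (Lemma~\ref{lem:chart}), where
\[
\Hb:=\{\Hc:\|\Hc-\hat\Gc\|_F\le\eta,\ \|\Hc\|_F\le C\},\qquad
\Vb:=\{V:\|V_n\|_F\le\beta\text{ for all }n\}.
\]
For $S\subseteq[N]$, \emph{block $S$} consists of the elements whose index exceeds $r$ exactly in the modes of $S$. In the terminology of \cite{shi2023high}, it has $|S|$ tails. Block $S$ of $\Yc(\Hc,V)$ is
\begin{equation}\label{eqn:block}
\Hc\times_{n\in S}V_n=\underbrace{\hat\Gc\times_{n\in S}V_n}_{\text{order }\beta^{|S|}}
+\underbrace{(\Hc-\hat\Gc)\times_{n\in S}V_n}_{\text{order }\beta^{|S|+1}}.
\end{equation}
Suppose that terms of order $\beta^\rho$ are treated as negligible. \tofu{} then drops the blocks with at least $\rho$ tails and keeps all other blocks in full. Eqn.~\eqref{eqn:block} says more about the blocks with exactly $\rho-1$ tails: there, the unknown core can be replaced by the known $\hat\Gc$.

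Accordingly, let $L_1$ be the space of tensors supported on the blocks with at most $\rho-2$ tails. For $|S|=\rho-1$, let $K_S$ be the space of tensors supported on block $S$ such that each row of the $S$-matricization of that block lies in the row space of $\Mc_S(\hat\Gc)$. Let $L_2$ be the sum of $L_1$ and these spaces $K_S$. Since $\Mc_S(\hat\Gc)$ has rank at most $r^{\min\{|S|,N-|S|\}}$,
\begin{equation}\label{eqn:q}
\dim L_1\le q_1:=2^Nd^{\rho-2}r^{N-\rho+2},\qquad
\dim L_2\le q_2:=q_1+2^Nd^{\rho-1}r^{\min\{\rho-1,N-\rho+1\}}.
\end{equation}
Lemma~\ref{lem:dimension} gives two constraints, each valid up to an error
\[
C_\perp:=2^{1+N/2}C\beta^\rho .
\]
First, every plausible tensor lies in $L_2$. Second, changing only the core moves the tensor within the smaller space $L_1$.

\begin{remark}
The first constraint already helps without changing the bandit routine. Given a $k$-dimensional subspace within distance $C_\perp$ of the parameter, LowOFUL with regularization $C^{-2}$ has regret $\tilde O(k\sqrt T+C_\perp T)$; see \cite[Corollary~1]{jun2019bilinear} and \cite[Lemma~3]{shi2023high}. Using $L_2$ with $\rho=3$ yields the coefficient $dr^{N-1}+d^2r^{\min\{2,N-2\}}$, which improves on \tofu{} for $N\geq5$ and $1\ll r\ll d$. Reaching $\kappa_\rho$ takes the routine below.
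\end{remark}

\subsection{Phase B: Sampling with Nested Weights}\label{sec:phaseB}
Set $\zeta:=(2^{N/2}(N+1)\sqrt T)^{-1}$. Take a maximal $\zeta$-separated subset of $\Hb$ and, for each mode, a maximal $(\zeta/C)$-separated subset of $\{V_n:\|V_n\|_F\le\beta\}$. The \emph{candidates} are the pairs $(\Hc,V)$ from these nets with $\|\Yc(\Hc,V)-\hat\Xc\|_F\le2$. Candidates with the same $V$ form a \emph{group}. We write $\Theta=\bigsqcup_{w\in W}\Theta_w$ for this partition into nonempty groups. From here on actions are vectorized, and a candidate $\theta$ also stands for the vectorization of its tensor.

The algorithm keeps a score vector $s\in\Rb^\Theta$ and samples from the gradient of
\begin{equation}\label{eqn:potential}
\Phi(s):=\gamma_2\log\sum_{w\in W}\Big(\sum_{\theta\in\Theta_w}e^{s(\theta)/\gamma_1}\Big)^{\gamma_1/\gamma_2}.
\end{equation}
This gradient is the nested logit distribution used in \cite{martin2022nested}, with temperature $\gamma_1$ inside groups and $\gamma_2$ across groups. The parameters are
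\begin{equation}\label{eqn:parameters}
\begin{gathered}
h_1:=\log(4|\Theta|/\delta),\qquad h_2:=\log(4|W|/\delta),\qquad z_{\max}:=5+\sqrt{2\log(8T/\delta)},\\
\lambda:=1/(40z_{\max}^2),\qquad \Gamma:=\sqrt{(q_1h_1+q_2h_2)T/\lambda},\qquad \gamma_1:=\Gamma/h_1\le\gamma_2:=\Gamma/h_2 .
\end{gathered}
\end{equation}

At step $t$, let $a_t(\theta)$ maximize $\ip{a}{\theta}$ over $\Ab_t$. For a fully supported distribution $\pi$ on $\Theta$, define
\[
\bar\theta:=\Eb_\pi[\theta],\qquad \bar a:=\Eb_\pi[a_t(\theta)],\qquad \Sigma:=\Eb_\pi[a_t(\theta)a_t(\theta)^\top].
\]
Let $\bar\theta_w$ be the mean of $\pi$ conditioned on $\Theta_w$. For $\theta\in\Theta_w$, split $\theta-\bar\theta$ into the within-group part $u(\theta):=\theta-\bar\theta_w$ and the between-group part $v(\theta):=\bar\theta_w-\bar\theta$. Finally, put
\begin{equation}\label{eqn:bonus}
\begin{gathered}
b(\theta):=\gamma_1u(\theta)+\gamma_2v(\theta),\qquad
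Q(\theta):=\gamma_1\|u(\theta)\|_\Sigma^2+\gamma_2\|v(\theta)\|_\Sigma^2,\\
f_{t,\pi}(\theta):=\ip{a_t(\theta)-\bar a}{\theta}-\lambda\, b(\theta)^\top\Sigma(\theta-\bar\theta)+\tfrac{\lambda}{4}Q(\theta).
\end{gathered}
\end{equation}
The first term of $f_{t,\pi}$ is the regret that sampling from $\pi$ would incur if $\theta$ were true. It supplies optimism, as in Feel-Good Thompson sampling \cite{zhang2022feel}. The second term centers the reward-dependent update in Alg.~\ref{alg} under $\theta$, and the third absorbs its fluctuations.

\begin{algorithm}[htb]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $N$, $d$, $r$, $C$, $\omega$; routine \texttt{TRalg} with length $T_1$ and accuracy $\eta$; confidence $\delta$; level $\rho$
\State Explore for $T_1$ steps as \texttt{TRalg} prescribes, and compute $\hat\Xc$ \Comment{\textit{Phase A}}
\State Build $\Theta$, set the parameters by Eqn.~\eqref{eqn:parameters}, and let $s_{T_1}\gets0$ \Comment{\textit{Phase B}}
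\For{$t=T_1+1,\dots,T$}
\State Observe $\Ab_t$ and find $\pi_t$ with $\pi_t=\nabla\Phi(s_{t-1}+f_{t,\pi_t})$
\State Draw $\theta_t\sim\pi_t$, play $a_t:=a_t(\theta_t)$, and observe $y_t$
\State With $b$ and $\bar\theta$ computed from $\pi_t$, set $z_t\gets y_t-\ip{a_t}{\bar\theta}$ and $g_t(\theta)\gets\lambda z_t\ip{a_t}{b(\theta)}$
\State $s_t\gets s_{t-1}+f_{t,\pi_t}+g_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The fixed point in line 4 exists. Indeed, $f_{t,\pi}$ is bounded uniformly in $\pi$, so all coordinates of $\nabla\Phi(s_{t-1}+f_{t,\pi})$ exceed some $\tau>0$. Brouwer's theorem then applies on the compact convex set of distributions with all coordinates at least $\tau$. For definiteness, the lexicographically smallest fixed point and maximizers are used. If $\Theta$ is empty, which happens only when an assumption fails, the player acts arbitrarily.

\section{Theoretical Analysis}\label{sec:theory}
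We first give the guarantee for a generic Phase A.
\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{aspt:rank}--\ref{aspt:phaseA} hold, and let $\rho\in\{2,\dots,N\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, \alg{} satisfies
\[
R(T)\lesssim CT_1+(1+\eta)\,\kappa_\rho\sqrt T\,\log\frac{2(1+C)T}{\delta}+C(\eta/\omega)^\rho\,T .
\]
\end{theorem}
The outer terms agree with Eqn.~\eqref{eqn:tofu}, and the factor $1+\eta$ is at most two once the estimation error is below the noise level. The middle coefficients compare as
\[
\frac{d^{\rho-1}r^{N-\rho+1}}{\kappa_\rho}\geq\frac1{\sqrt2}\min\big\{(d/r)^{\rho/2},\ d^{\rho/2-1}r^{(N-\rho)/2}\big\}.
\]

To choose $T_1$, say that Phase A has \emph{rate} $(\Lambda,\iota,\delta_1)$ if, whenever $T_1\geq\iota$, Assumption~\ref{aspt:phaseA} holds with $\eta=\sqrt{\Lambda/T_1}$ with probability at least $1-\delta_1$.
\begin{example}
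The two routines used in \cite[Examples 1 and 2]{shi2023high}, namely regression with sub-Gaussian actions \cite{han2022optimal} and completion with random one-hot actions \cite{xia2021statistically}, have $\Lambda=\tilde O(d^N(dr+r^N))$ under the conditions of those references.
\end{example}
\begin{example}\label{exp:onehot}
If all one-hot tensors are available, play each $\lfloor T_1/d^N\rfloor$ times, average the rewards, and return a nearest tensor of multi-linear rank at most $(r,\dots,r)$. This routine needs no further conditions and has $\iota=d^N$ and $\Lambda=16d^{2N}\log(2d^N/\delta_1)$; see Appendix~\ref{sec:corollary}.
\end{example}

\begin{corollary}\label{col:upper}
Let Assumptions~\ref{aspt:rank} and \ref{aspt:sv} hold, and let Phase A have rate $(\Lambda,\iota,\delta_1)$. Run \alg{} with $\rho=3$ and
\[
T_1=\big\lceil\max\{\iota,\ \Lambda,\ \Lambda^{3/5}\omega^{-6/5}T^{2/5}\}\big\rceil .
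\]
With probability at least $1-\delta-\delta_1$,
\[
R(T)\lesssim CT_1+\big(d^{1/2}r^{N-1/2}+d^{3/2}r^{\min\{3,N-1\}/2}\big)\sqrt T\,\log\frac{2(1+C)T}{\delta}.
\]
\end{corollary}
As for \tofu, the $\sqrt T$ term dominates beyond a polynomial horizon. Its coefficient $\kappa_3$ is of smaller order than the conjectured $dr^{N-1}$ when $r\ll d\ll r^{2N-5}$ for $N\geq4$, and when $r\ll d\ll r^2$ for $N=3$. For example, with $N=4$ and $d=r^2$, the coefficient is $r^6$ for \tofu, $r^5$ in the conjecture, and $r^{9/2}$ for \alg. The conjectured rate is therefore not a barrier under the assumptions of \tofu. This does not settle the conjecture for system tensors whose norm shrinks with $T$, which is the regime of the lower bound in \cite{shi2023high}.

The next theorem shows that $\kappa_\rho$ cannot be reduced, even if the estimate is free. Both lower bounds use independent standard Gaussian noise, and $d_0$ denotes a sufficiently large constant depending only on $N$.
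\begin{theorem}\label{thm:lower}
Let $\rho\in\{2,\dots,N\}$, $d\geq\max\{2r,d_0\}$ and $C\geq4\sqrt r\,\omega$. Suppose that $T\geq2d^{5N}$ and
\[
\eta_T:=2^NC\Big(\frac{\kappa_\rho}{\omega\sqrt T}\Big)^{1/(\rho-1)}\le\omega .
\]
There are a tensor $\Xc_0\in\mathfrak X(C,\omega)$ and a rule that computes $\Ab_t$ from past actions and rewards with the following property. For every policy, even one that knows $\Xc_0$ and the rule, some $\Xc\in\mathfrak X(C,\omega)$ with $\|\Xc-\Xc_0\|_F\le\eta_T$ has
\[
\Eb_\Xc[R(T)]\gtrsim\kappa_\rho\sqrt T .
\]
\end{theorem}
On these instances, Assumption~\ref{aspt:phaseA} holds with $\hat\Xc=\Xc_0$, $T_1=0$ and $\eta=\eta_T$. The last term in Theorem~\ref{thm:upper} then grows as $T^{1/2-1/(2\rho-2)}$, so the middle term must account for the regret. The two theorems also describe the value of a free estimate. If its accuracy is $T^{-a}$ with $\frac1{2\rho}<a<\frac1{2\rho-2}$, the minimax regret is $\tilde\Theta(\kappa_\rho\sqrt T)$ for large $T$. The parameter count $\kappa_2\asymp r^N+dr$ is the right coefficient for accuracies finer than $T^{-1/4}$.

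One might still hope to beat Corollary~\ref{col:upper} by exploring for longer or more selectively. To rule this out, let $\mathfrak R(T)$ be the minimax expected regret over $\mathfrak X(C,\omega)$ and over all action-set rules for which every $\Ab_t$ contains all one-hot tensors. Here no estimate is supplied.
\begin{theorem}\label{thm:minimax}
Let $d\geq\max\{2r,d_0\}$ and $C\geq4\sqrt r\,\omega$. Suppose also that $d\geq r^{\max\{3/2,N-2\}}$ or $C\geq r^{4N}\omega$. There is a threshold $T_0$, polynomial in $d$, $C$ and $1/\omega$, such that
\[
\kappa_3\sqrt T\ \lesssim\ \mathfrak R(T)\ \lesssim\ \kappa_3\sqrt T\log T\qquad\text{for all }T\geq T_0 .
\]
\end{theorem}
The first alternative covers well-conditioned tensors of small rank. The second shows that, for all $d\geq\max\{2r,d_0\}$, no coefficient of smaller order than $\kappa_3$ can hold uniformly in $C/\omega$. Since $\kappa_3\gtrsim\sqrt{d/r}\,(r^N+dr)$, the regret cannot scale with the number of free parameters when $d\gg r$. The excess comes from the second-order terms in Eqn.~\eqref{eqn:block}, that is, from the curvature of the low-rank set.

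\section{Conclusions}
We determined the optimal coefficient of $\sqrt T$, up to one logarithmic factor, in the two-phase guarantee for low-rank tensor bandits with adaptive action sets. The upper bound comes from keeping the estimated core and from learning the core and the factors at different rates. The lower bounds hide information in the higher-order terms of the Tucker parametrization. With standard exploration, the coefficient $d^2r^{N-2}$ improves to $d^{1/2}r^{N-1/2}+d^{3/2}r^{\min\{3,N-1\}/2}$.

\appendices

\section{Related Works}\label{sec:related}
\noindent\textbf{Matrix bandits.} Estimating subspaces and then solving an almost low-dimensional linear bandit originates in \cite{jun2019bilinear} and was developed in \cite{lu2021low,kang2022efficient,jang2024efficient}. Exponential weights over a net of low-rank matrices give regret $\tilde O(\sqrt{d^3rT})$ in \cite{lu2021low}. That bound multiplies one linear dimension by one metric entropy, and Lemma~\ref{lem:nested} is a two-level version of this principle. For bandit phase retrieval, \cite{lattimore2021phase} shows that partial knowledge of a rank-one parameter speeds up further learning. Our hard action sets are built to prevent such a speed-up.

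\noindent\textbf{Tensor bandits.} One-hot actions are treated in \cite{zhou2020stochastic}. The closest work is \cite{shi2023high}, from which we take the model, the assumptions, Phase A and the division into blocks. Later papers vary the model. Generalized linear rewards with low tubal rank appear in \cite{yi2023efficient}. An explore-then-commit method with $T^{2/3}$ regret for random contexts is given in \cite{li2025unified}. Unknown links are handled in \cite{liu2026single}, for transformed-slice rank and actions drawn from a known density. These results do not improve the coefficient of $\sqrt T$ in Eqn.~\eqref{eqn:tofu}. For $\rho=2$, our space $L_2$ is the familiar tangent space of the Tucker manifold \cite{koch2010dynamical}.

\noindent\textbf{Sampling algorithms.} Lemma~\ref{lem:decouple} is an approximate form of the information-ratio and decoupling inequalities in \cite{russo2016information,zhang2022feel}. Turning such Bayesian inequalities into frequentist algorithms through a convex potential follows \cite{lattimore2021mirror,xu2023bayesian}. Applying the predictable part of an update before acting is the idea of \cite{rakhlin2013online}. Nested regularizers are used in \cite{martin2022nested,eldowa2026leveraging} to exploit similarities among arms, whereas here the nesting is over models.

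\noindent\textbf{Lower bounds.} Action sets built from the player's posterior are used in \cite{jin2026nearly} for unstructured linear bandits with finite menus. That construction selects directions where much variance remains. Ours removes the directions where a non-Gaussian posterior has accumulated a large second moment. Balancing information against the cost of exploratory actions follows \cite{hao2020high,jang2024efficient}.

\section{The Dimension Constraints: Derivation for Section~\ref{sec:geometry}}
In this appendix, Assumptions~\ref{aspt:rank}--\ref{aspt:phaseA} hold with $\eta\le\omega/2$, and the rotated coordinates are used.
\begin{lemma}\label{lem:chart}
$\Xc=\Yc(\Hc,V)$ for some $\Hc\in\Hb$ and $V\in\Vb$.
\end{lemma}
\begin{proof}
Let $U_n'$ be the first $r$ rows of $U_n$ and $U_n''$ the remaining rows. The last $d-r$ rows of $\Mc_n(\hat\Xc)$ vanish, while those of $\Mc_n(\Xc)$ equal $U_n''U_n^\top\Mc_n(\Xc)$. As in \cite[Lemma~1]{shi2023high}, this gives
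\[
\eta\geq\|U_n''U_n^\top\Mc_n(\Xc)\|_F\geq\omega\|U_n''\|_F .
\]
Hence $(U_n')^\top U_n'=I-(U_n'')^\top U_n''\succeq\frac34I$. The matrix $V_n:=U_n''(U_n')^{-1}$ is thus well defined, and $\|V_n\|_F\le2\eta/\omega$. With $\Hc:=\Gc\times_{n\in[N]}U_n'$, we get $\Xc=\Yc(\Hc,V)$. Finally, $\Hc$ and $\hat\Gc$ are the blocks $S=\emptyset$ of $\Xc$ and $\hat\Xc$, so $\Hc\in\Hb$.
\end{proof}

\begin{lemma}\label{lem:dimension}
For all $\Hc,\Hc'\in\Hb$ and $V\in\Vb$,
\[
\dist(\Yc(\Hc,V),L_2)\le C_\perp/2,\qquad \dist(\Yc(\Hc,V)-\Yc(\Hc',V),L_1)\le C_\perp/2 .
\]
\end{lemma}
\begin{proof}
We use Eqn.~\eqref{eqn:basic}, together with $\beta\le1$ and $2\eta=\omega\beta\le C\beta$.

For the first claim, the blocks with $|S|\le\rho-2$ lie in $L_1$. If $|S|=\rho-1$, the first term of Eqn.~\eqref{eqn:block} lies in $K_S$, and the second has norm at most $\eta\beta^{\rho-1}\le C\beta^\rho$. If $|S|\geq\rho$, the whole block has norm at most $C\beta^\rho$. There are $2^N$ mutually orthogonal blocks, so the distance is at most $2^{N/2}C\beta^\rho$.

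For the second claim, block $S$ of the difference is $(\Hc-\Hc')\times_{n\in S}V_n$. For $|S|\geq\rho-1$, its norm is at most $2\eta\beta^{\rho-1}\le C\beta^\rho$. Summing squares over blocks finishes the proof.
\end{proof}

\section{Upper Bound Analysis: Proof of Theorem~\ref{thm:upper}}
\begin{lemma}\label{lem:decouple}
Let $(a,\xi)$ be a finitely supported random pair of vectors with $\|a\|_2\le1$ and $\dist(\xi,L)\le C_\perp$, where $\dim L\le q$ and $q\geq1$. With $\Sigma:=\Eb[aa^\top]$,
\[
\Eb\ip{a}{\xi}\le\sqrt{2q\,\Eb\|\xi\|_\Sigma^2}+\sqrt2\,C_\perp .
\]
\end{lemma}
\begin{proof}
For $\tau>0$, let $M:=\Sigma+(I-P_L)/q+\tau I$ and $M':=M+P_L/q$. The matrix $\Sigma^{1/2}(M^{-1}-(M')^{-1})\Sigma^{1/2}$ has rank at most $q$ and eigenvalues in $[0,1]$. Since $M'\succeq I/q$, we also have $\tr((M')^{-1}\Sigma)\le q\tr\Sigma\le q$. Therefore $\tr(M^{-1}\Sigma)\le2q$. By Cauchy--Schwarz,
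\[
(\Eb\ip{a}{\xi})^2\le\tr(M^{-1}\Sigma)\,\Eb\|\xi\|_M^2\le2q\big(\Eb\|\xi\|_\Sigma^2+C_\perp^2/q+\tau\Eb\|\xi\|_2^2\big).
\]
Let $\tau\to0$ and take square roots.
\end{proof}

The next lemma analyzes Phase B without reference to tensors. The product $q_2h_1$ of the larger dimension and the larger entropy does not appear in its bound, which is the purpose of the nesting.
\begin{lemma}\label{lem:nested}
Let $x$ be the true parameter vector. Suppose that $\Theta$ has diameter at most $4$ and contains some $\theta^*$ with $\|\theta^*-x\|_2\le T^{-1/2}$. Suppose that $\dist(\theta-\theta',L_2)\le C_\perp$ for all $\theta,\theta'\in\Theta$, and that $\dist(\theta-\theta',L_1)\le C_\perp$ whenever $\theta,\theta'$ share a group. Then, with probability at least $1-\delta$, the regret of Phase B is at most $12\Gamma+6C_\perp T$.
\end{lemma}
\begin{proof}
All sums run over the at most $T$ steps of Phase B. Let $\Eb_t$ condition on the past and on $\Ab_t$. The objects $u,v,b,\bar\theta,\bar a,\Sigma,Q$ at step $t$ are computed from $\pi_t$, with a subscript $t$ where needed. Write $f_t:=f_{t,\pi_t}$ and $\ell_\delta:=\log(4/\delta)$. The hypotheses and Eqn.~\eqref{eqn:parameters} give
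\[
\|u\|_2\le4,\qquad\|v\|_2\le4,\qquad\|x-\bar\theta\|_2\le5,\qquad\lambda\le1/1000 .
\]
For adapted variables $X_t\in[0,B]$, the inequality $e^y\le1+2y$ on $[0,1]$ shows that $\exp(\sum_t(X_t-2\Eb_tX_t)/B)$ has mean at most one. Hence, with probability at least $1-\delta/4$,
\begin{equation}\label{eqn:conc}
\sum\nolimits_tX_t\le2\sum\nolimits_t\Eb_tX_t+B\ell_\delta .
\end{equation}

\emph{Step 1: the predictable update.} Let $I_1:=\Eb_{\pi_t}\|u\|_\Sigma^2$, $I_2:=\Eb_{\pi_t}\|v\|_\Sigma^2$ and $\bar Q_t:=\gamma_1I_1+\gamma_2I_2$. Within each group, $u$ has mean zero and $v$ is constant. Thus $\Eb_{\pi_t}[b^\top\Sigma(u+v)]=\bar Q_t$. Moreover,
\[
\Eb_{\pi_t}\ip{a_t(\theta)-\bar a}{\theta}=\Eb_{\pi_t}\ip{a_t(\theta)}{u(\theta)}+\Eb_{\pi_t}\ip{a_t(\theta)}{v(\theta)}.
\]
The vector $u(\theta)$ is an average of differences within one group, so it is within $C_\perp$ of $L_1$. Likewise, $v(\theta)$ is an average of differences of candidates, so it is within $C_\perp$ of $L_2$. Apply Lemma~\ref{lem:decouple} to both terms and use $\sqrt{2q_jI_j}\le\lambda\gamma_jI_j/2+q_j/(\lambda\gamma_j)$. Since $q_1/(\lambda\gamma_1)+q_2/(\lambda\gamma_2)=\Gamma/T$, the last display is at most $\lambda\bar Q_t/2+\Gamma/T+3C_\perp$.

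The function $\Phi$ is convex, being a log-sum-exp of convex functions. The fixed-point equation $\pi_t=\nabla\Phi(s_{t-1}+f_t)$ therefore yields
\begin{equation}\label{eqn:step1}
\Phi(s_{t-1}+f_t)-\Phi(s_{t-1})\le\Eb_{\pi_t}f_t\le\Gamma/T+3C_\perp-\lambda\bar Q_t/4 .
\end{equation}

\emph{Step 2: the reward-dependent update.} With probability at least $1-\delta/4$, all steps have $|z_t|\le z_{\max}$. On this event, $\tilde u:=\lambda z_t\ip{a_t}{u}$ and $\tilde v:=\lambda z_t\ip{a_t}{v}$ lie in $[-1,1]$. Since $g_t=\gamma_1\tilde u+\gamma_2\tilde v$, Eqn.~\eqref{eqn:potential} gives the identity
\[
\Phi(s_t)-\Phi(s_{t-1}+f_t)=\gamma_2\log\Eb_{\pi_t}\exp\Big(\tilde v+\frac{\gamma_1}{\gamma_2}\log\Eb_{\pi_t}[e^{\tilde u}\mid w]\Big).
\]
Because $e^y\le1+y+y^2$ on $[-1,1]$, the inner logarithm is at most $\Eb_{\pi_t}[\tilde u^2\mid w]\le1$. For $|y|\le1$ and $0\le y'\le1$, we have $e^{y+y'}\le e^y+e(e-1)y'\le1+y+y^2+5y'$. As $\Eb_{\pi_t}\tilde v=0$, it follows that
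\[
\Phi(s_t)-\Phi(s_{t-1}+f_t)\le\gamma_2\Eb_{\pi_t}\tilde v^2+5\gamma_1\Eb_{\pi_t}\tilde u^2\le5\lambda^2z_{\max}^2\hat Q_t=\lambda\hat Q_t/8,
\]
where $\hat Q_t:=\Eb_{\pi_t}[\gamma_1\ip{a_t}{u}^2+\gamma_2\ip{a_t}{v}^2]$, with the played action $a_t$ held fixed. Now $\Eb_t\hat Q_t=\bar Q_t$ and $0\le\hat Q_t\le\gamma_2\Eb_{\pi_t}\ip{a_t}{\theta-\bar\theta}^2\le16\gamma_2$. By Eqn.~\eqref{eqn:conc}, these increments sum to at most $\frac\lambda4\sum_t\bar Q_t+\gamma_2\ell_\delta$.

Adding Eqn.~\eqref{eqn:step1} cancels the terms $\bar Q_t$. Since $\Phi(s)\geq\max_\theta s(\theta)$ and $\Phi(0)\le\gamma_1\log|\Theta|+\gamma_2\log|W|$, we obtain
\begin{equation}\label{eqn:step2}
s_T(\theta^*)\le\gamma_1h_1+\gamma_2h_2+\Gamma+3C_\perp T=3\Gamma+3C_\perp T .
\end{equation}

\emph{Step 3: the score of $\theta^*$.} Let $b_t^*:=b(\theta^*)$, $Q_t^*:=Q(\theta^*)$ and $G_t:=g_t(\theta^*)$. Then $\|b_t^*\|_2\le8\gamma_2$, $\|b_t^*\|_\Sigma^2\le2\gamma_2Q_t^*$, and $\Eb_tG_t=\lambda(b_t^*)^\top\Sigma(x-\bar\theta)$. The score of $\theta^*$ increases at step $t$ by
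\begin{equation}\label{eqn:increment}
\ip{a_t(\theta^*)-\bar a_t}{\theta^*}+(G_t-\Eb_tG_t)+\lambda(b_t^*)^\top\Sigma(x-\theta^*)+\lambda Q_t^*/4 .
\end{equation}
Since $\Sigma\preceq I$, the third term has absolute value at most $\lambda\sqrt{2\gamma_2Q_t^*/T}\le\lambda Q_t^*/8+4\lambda\gamma_2/T$.

For the second term, note that $|G_t|/\gamma_2\le|z_t|/125$. Given $a_t$, the variable $z_t$ is a number in $[-5,5]$ plus $\varepsilon_t$. Sub-Gaussianity gives $\Eb_t[\varepsilon_t^4\mid a_t]\le16$, hence $\Eb_t[z_t^4\mid a_t]\le7^4$, and also $\Eb_t[e^{2|z_t|/125}\mid a_t]\le2.25$. By Cauchy--Schwarz, $\Eb_t[z_t^2e^{|z_t|/125}\mid a_t]\le80$. Using $e^y\le1+y+\frac12y^2e^{|y|}$, we get
\[
\Eb_te^{-G_t/\gamma_2}\le1-\frac{\Eb_tG_t}{\gamma_2}+\frac{40\lambda^2\|b_t^*\|_\Sigma^2}{\gamma_2^2}
\le\exp\Big(\frac{-\Eb_tG_t+\lambda Q_t^*/8}{\gamma_2}\Big),
\]
because $80\lambda\le1/8$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta/4$,
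\[
\sum\nolimits_t(G_t-\Eb_tG_t)\geq-\tfrac\lambda8\sum\nolimits_tQ_t^*-\gamma_2\ell_\delta .
\]
Sum Eqn.~\eqref{eqn:increment} over $t$, and use $\gamma_2\ell_\delta+4\lambda\gamma_2\le2\Gamma$ and Eqn.~\eqref{eqn:step2}. This gives
\begin{equation}\label{eqn:step3}
\sum\nolimits_t\ip{a_t(\theta^*)-\bar a_t}{\theta^*}\le5\Gamma+3C_\perp T .
\end{equation}

\emph{Step 4: the realized regret.} The played action is optimal for a candidate within distance $5$ of $x$, so the regret of step $t$ lies in $[0,10]$. Its conditional mean is at most $\ip{a_t(\theta^*)-\bar a_t}{\theta^*}+2T^{-1/2}$. By Eqns.~\eqref{eqn:conc} and \eqref{eqn:step3}, the regret of Phase B is at most
\[
10\Gamma+6C_\perp T+4\sqrt T+10\ell_\delta\le12\Gamma+6C_\perp T,
\]
where we used $\Gamma^2\geq\max\{1000T,\,80\ell_\delta^2\}$. Four events of probability at most $\delta/4$ were excluded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
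Each step costs at most $2C$. This accounts for Phase A and also proves the theorem when $\eta>\omega/2$. If $\eta>1$, the rescaling in Section~\ref{sec:alg} keeps the noise $1$-sub-Gaussian and divides the regret by $\eta$, which produces the factor $1+\eta$. We may thus assume $\eta\le\min\{1,\omega/2\}$.

Write $\Xc=\Yc(\Hc,V)$ by Lemma~\ref{lem:chart}, and let $(\Hc',V')$ consist of the nearest net points. Each factor matrix in the definition of $\Yc$ has spectral norm at most $\sqrt2$. Replacing the core and the factors one at a time gives
\[
\|\Yc(\Hc',V')-\Xc\|_F\le2^{N/2}(N+1)\zeta=T^{-1/2}.
\]
This pair is within distance $2$ of $\hat\Xc$, so it is a candidate and serves as $\theta^*$. The diameter of $\Theta$ is at most $4$ by construction, and Lemma~\ref{lem:dimension} supplies the other hypotheses of Lemma~\ref{lem:nested}.

Let $\ell:=\log(2(1+C)T/\delta)$. The volume bound for separated sets gives $|W|\le(1+2C/\zeta)^{Ndr}$ and $|\Theta|\le(1+2/\zeta)^{r^N}|W|$. Hence $h_1\lesssim(r^N+dr)\ell$, $h_2\lesssim dr\,\ell$ and $1/\lambda\lesssim\ell$. By Eqn.~\eqref{eqn:q},
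\[
\Gamma^2\lesssim\big((r^N+dr)q_1+dr\,q_2\big)T\ell^2\lesssim\big(\kc^2+d^{\rho-1}r^{N-\rho+3}+\kf^2\big)T\ell^2 .
\]
Since $\min\{\rho,N-\rho+2\}\geq2$, we have $\kc\kf\geq d^{\rho-1}r^{N-\rho/2+2}\geq d^{\rho-1}r^{N-\rho+3}$. The middle term is therefore at most $\kappa_\rho^2$, and $\Gamma\lesssim\kappa_\rho\sqrt T\,\ell$. Finally, $C_\perp\lesssim C(\eta/\omega)^\rho$.
\end{proof}

\section{Upper Bound Analysis: Proof of Corollary~\ref{col:upper}}\label{sec:corollary}
\begin{proof}
If $T_1\geq T$, then $R(T)\le2CT_1$. Otherwise, with probability at least $1-\delta_1$, Assumption~\ref{aspt:phaseA} holds with $\eta=\sqrt{\Lambda/T_1}\le1$. Apply Theorem~\ref{thm:upper} conditionally on such an outcome of Phase A. The choice of $T_1$ ensures $\Lambda^{3/2}\omega^{-3}T\le T_1^{5/2}$, so $C(\eta/\omega)^3T\le CT_1$. Substituting $\rho=3$ in Eqn.~\eqref{eqn:kappa} gives the claim.
\end{proof}

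To verify Example~\ref{exp:onehot}, note that each element is observed at least $T_1/(2d^N)$ times. By the sub-Gaussian tail bound and a union bound, the tensor of averages $\bar\Xc$ satisfies $\|\bar\Xc-\Xc\|_F^2\le4d^{2N}\log(2d^N/\delta_1)/T_1$ with probability at least $1-\delta_1$. The tensors of multi-linear rank at most $(r,\dots,r)$ form a closed set containing $\Xc$. A nearest point $\hat\Xc$ thus exists and satisfies $\|\hat\Xc-\Xc\|_F\le2\|\bar\Xc-\Xc\|_F$.

\section{Lower Bound Analysis: Proofs of Theorems~\ref{thm:lower} and \ref{thm:minimax}}
One lemma converts a well-spread prior into a regret lower bound. It is then applied to two priors, which produce $\kf$ and $\kc$.

\begin{lemma}\label{lem:adversary}
Let $\Xc_0$ be a tensor and $\Rc$ a tensor of unit norm. Let $F^1,\dots,F^J$ be mutually orthogonal subspaces whose sum $F$ is orthogonal to $\Xc_0$ and $\Rc$. Let $q\geq1$ be an integer, $h\geq3$, and $0<\Delta\le\sqrt{Jqh/(6T)}$. Suppose that there are priors $\mu_1,\dots,\mu_J$ such that, for $\Xc\sim\mu_i$ and $\Zc:=P_F\Xc$:
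\begin{itemize}
\item[(a)] almost surely, $\ip{\Rc}{\Xc}=\ip{\Rc}{\Xc_0}=C/2$, $\Zc\in F^i$ and $\|\Zc\|_F=\Delta$;
\item[(b)] $\mu_i(\|P_L\Zc\|_F>\Delta/2)\le e^{-h}$ for every subspace $L\subseteq F^i$ with $\dim L\le q$.
\end{itemize}
Let $\Ob$ be either empty, in which case $\sigma:=0$, or the set of all one-hot tensors, in which case assume $\|\Xc\|_\infty\le C/10$ and $\|\Xc-\Xc_0\|_\infty\le\sigma$ almost surely. With $\psi:=4\sigma^2\Delta T/C$, assume also:
\begin{itemize}
\item[(c)] $\psi\le h/4$ and, if $J>1$, $T\Delta^4+\psi\le1/J$.
\end{itemize}
Then there is a rule computing $\Ab_t\supseteq\Ob$ from past actions and rewards under which every policy has Bayesian regret at least $\Delta T/6$ for the prior $J^{-1}\sum_i\mu_i$.
\end{lemma}
\begin{proof}
\emph{Step 1: the action sets.} Let $\nu_{t,i}$ be the posterior before step $t$ under the prior $\mu_i$. Bayes' formula with Gaussian likelihoods defines it for every history, independently of the policy. Let $L_{t,i}\subseteq F^i$ be spanned by the mean of $\Zc$ under $\nu_{t,i}$ and by the eigenvectors of its second-moment operator with eigenvalues above $\Delta^2/q$. That operator has trace $\Delta^2$, so there are at most $q-1$ such eigenvalues, and $\dim L_{t,i}\le q$. Define
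\[
F_t:=\bigoplus\nolimits_i\big(F^i\cap L_{t,i}^\perp\big),\qquad
\Ab_t:=\Ob\cup\big\{(\Rc+\Bc)/\sqrt2:\ \Bc\in F_t,\ \|\Bc\|_F\le1\big\}.
\]
These sets are compact, lie in the unit ball, and reveal nothing beyond the history. For $\Bc\in F_t$ and every $i$,
\begin{equation}\label{eqn:moments}
\Eb_{\nu_{t,i}}\ip{\Bc}{\Zc}=0,\qquad \Eb_{\nu_{t,i}}\ip{\Bc}{\Zc}^2\le\Delta^2\|P_{F^i}\Bc\|_F^2/q .
\end{equation}
Let $n_o$ count the steps that play from $\Ob$, and set $\Bc_t:=0$ at those steps. At the other steps, write $\Ac_t=(\Rc+\Bc_t)/\sqrt2$. Let $\Eb_i$ be the expectation when $\Xc\sim\mu_i$, and $\bar\Eb:=J^{-1}\sum_i\Eb_i$.

The best action earns at least $(C/2+\|P_{F_t}\Zc\|_F)/\sqrt2$. An action in $\Ob$ earns at most $C/10$, and any other action earns $(C/2+\ip{\Bc_t}{\Zc})/\sqrt2$. By Eqn.~\eqref{eqn:moments},
\begin{equation}\label{eqn:regretlower}
\bar\Eb R(T)\geq\frac1{\sqrt2}\sum\nolimits_t\bar\Eb\|P_{F_t}\Zc\|_F+\frac C4\,\bar\Eb n_o .
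\end{equation}
The lemma follows if $\bar\Eb n_o>4\Delta T/C$. We may therefore assume $\sigma^2\bar\Eb n_o\le\psi$.

\emph{Step 2: the player cannot focus on the correct subspace.} Let $\tau_i:=\sum_t\|P_{F^i}\Bc_t\|_F^2$, so that $\sum_i\tau_i\le T$. We claim that
\begin{equation}\label{eqn:energy}
J^{-1}\sum\nolimits_i\Eb_i\tau_i\le3T/J .
\end{equation}
This is clear for $J=1$, so let $J>1$. Let $\Pb_i$ be the law of the history under $\mu_i$. Let $\Pb_0$ be its law when the system tensor is $\Xc_0$, with the same policy and action-set rule. Put $\xi_t:=\ip{\Ac_t}{\Xc-\Xc_0}$. Given the past and $\Ac_t$, the variable $y_t-\ip{\Ac_t}{\Xc_0}$ is $\mathcal N(0,1)$ under $\Pb_0$. Under $\Pb_i$, it is the $\nu_{t,i}$-mixture of $\mathcal N(\xi_t,1)$.

For an action in $\Ob$, convexity bounds the relative entropy of this mixture with respect to $\mathcal N(0,1)$ by $\sigma^2/2$. For any other action, $\xi_t=\ip{\Bc_t}{\Zc}/\sqrt2$ has posterior mean zero, and $|\xi_t|\le\Delta\le1$ by (c). With $\xi_t'$ an independent posterior copy, the relative entropy is at most the $\chi^2$-divergence
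\[
\Eb e^{\xi_t\xi_t'}-1\le\Eb[\xi_t\xi_t']+\Eb[(\xi_t\xi_t')^2]\le\Delta^4 .
\]
The chain rule now gives $J^{-1}\sum_i\KL(\Pb_i\|\Pb_0)\le T\Delta^4+\psi\le1/J$. By the Donsker--Varadhan inequality,
\[
\Eb_i[\tau_i/T]\le\KL(\Pb_i\|\Pb_0)+\log\Eb_0e^{\tau_i/T}\le\KL(\Pb_i\|\Pb_0)+2\Eb_0[\tau_i/T].
\]
Averaging over $i$ proves Eqn.~\eqref{eqn:energy}.

\emph{Step 3: the posteriors stay spread out.} The quantity $\Eb_i\KL(\nu_{t,i}\|\mu_i)$ is the mutual information between $\Xc\sim\mu_i$ and the history before step $t$. It is at most the $\mu_i$-average of the relative entropy of the law of the full history given $\Xc$ with respect to $\Pb_0$. That average equals $\frac12\Eb_i\sum_{t'}\xi_{t'}^2$. By Eqns.~\eqref{eqn:moments} and \eqref{eqn:energy},
\[
\frac1J\sum_i\Eb_i\KL(\nu_{t,i}\|\mu_i)\le\frac{\Delta^2}{4q}\cdot\frac{3T}{J}+\frac\psi2\le\frac h4 .
\]
For any event $E$ with $\mu(E)\le e^{-h}$, data processing gives $h\,\nu(E)\le\KL(\nu\|\mu)+\log2$. For each fixed history, apply this to $\nu_{t,i}$, $\mu_i$ and $E=\{\|P_{L_{t,i}}\Zc\|_F>\Delta/2\}$, using (b). After averaging over histories and $i$, the probability of $E$ is at most $1/4+(\log2)/h\le1/2$. Outside $E$, we have $\|P_{F_t}\Zc\|_F=\|\Zc-P_{L_{t,i}}\Zc\|_F\geq\Delta/2$. Eqn.~\eqref{eqn:regretlower} then gives $\bar\Eb R(T)\geq\Delta T/(4\sqrt2)\geq\Delta T/6$.
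\end{proof}

Condition (b) will be checked with the following concentration inequality.
\begin{lemma}[{\cite[Theorem 5.17]{meckes2019random}}]\label{lem:haar}
Let $O_1,\dots,O_k$ be independent Haar elements of $SO(m)$, where $m\geq3$. If a real function $\varphi$ is $B$-Lipschitz for the metric $(\sum_n\|O_n-O_n'\|_F^2)^{1/2}$, then $\Pb(\varphi\geq\Eb\varphi+y)\le\exp(-(m-2)y^2/(24B^2))$ for all $y>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:adversary} with $\Ob=\emptyset$ and
\[
\Delta:=c\max\{\kc,\kf\}/\sqrt T,
\]
where $c\in(0,1]$ is small and depends only on $N$. The resulting Bayesian regret is $\Delta T/6\gtrsim\kappa_\rho\sqrt T$, so some tensor drawn from the prior incurs at least this regret.

In both cases below, $\|\Xc_0\|_F\le C/\sqrt2$ and each $\Mc_n(\Xc_0)$ has rank $r$, with all positive singular values at least $2\omega$. Every tensor $\Xc$ drawn from the prior has multi-linear rank at most $(r,\dots,r)$ and will satisfy $\|\Xc-\Xc_0\|_F\le\eta_T\le\omega\le C/4$. Weyl's inequality then gives $\Xc\in\mathfrak X(C,\omega)$.

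\emph{Case 1: $\kf\geq\kc$ (uncertain factors).} Let $k:=\rho-1$, $m:=\min\{k,N-k\}$ and $d':=d-r\geq\max\{r,d/2\}$. Note that $\kf^2=d^{k+1}r^{m+1}$. Choose a map $\phi:[N]\to[m]$ whose restrictions to $[k]$ and to $[N]\setminus[k]$ are both onto, and set
\[
\Gc_0:=r^{-m/2}\sum\nolimits_{j\in[r]^m}e_{j_{\phi(1)}}\otimes\cdots\otimes e_{j_{\phi(N)}} .
\]
Every value of $\phi$ occurs on both sides of the partition. It follows that
\[
\|\Gc_0\|_F=1,\qquad \Mc_n(\Gc_0)\Mc_n(\Gc_0)^\top=I_r/r\ \text{ for all }n,\qquad \|\Mc_{[k]}(\Gc_0)\|_2^2=r^{-m}.
\]
Let $V_1,\dots,V_k$ be the first $r$ columns of independent Haar elements of $SO(d')$. With $\alpha:=(2\Delta/C)^{1/k}$, define
\[
\Xc:=\Yc\big(\tfrac C2\Gc_0,\ (\alpha V_1,\dots,\alpha V_k,0,\dots,0)\big),\qquad
\Xc_0:=\Yc(\tfrac C2\Gc_0,0),\qquad \Rc:=2\Xc_0/C .
\]
We have $\alpha\le(\Delta/\omega)^{1/(\rho-1)}\le\eta_T/(2^NC)\le1$, and
\begin{equation}\label{eqn:dist1}
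\|\Xc-\Xc_0\|_F^2=\tfrac{C^2}4\big((1+\alpha^2)^k-1\big)\le2^{k-2}C^2\alpha^2\le\eta_T^2 .
\end{equation}
Take $J=1$, and let $F$ be the space of tensors supported on block $[k]$. Then $\Zc/\Delta=\Gc_0\times_{n\in[k]}V_n$ has unit norm, so (a) holds.

Distinct elements of $V_n$ are uncorrelated, and each has second moment $1/d'$. By Eqn.~\eqref{eqn:basic} and independence, every $\Bc\in F$ of unit norm satisfies
\[
\Eb\ip{\Bc}{\Zc/\Delta}^2=(d')^{-k}\big\|\Mc_{[k]}(\Bc)\Mc_{[k]}(\Gc_0)^\top\big\|_F^2\le(d')^{-k}r^{-m},
\]
where $\Bc$ is identified with its block. Thus $\Eb\|P_L\Zc\|_F\le\Delta/4$ whenever $\dim L\le q:=\lfloor(d')^kr^m/16\rfloor$. Replacing one $V_n$ by $V_n'$ moves $\Zc/\Delta$ by exactly $\|V_n-V_n'\|_F/\sqrt r$. Hence $\|P_L\Zc\|_F/\Delta$ is $\sqrt{k/r}$-Lipschitz, and Lemma~\ref{lem:haar} gives
\begin{equation}\label{eqn:spread1}
\Pb(\|P_L\Zc\|_F>\Delta/2)\le\tfrac12e^{-h},\qquad h:=\frac{(d'-2)r}{384k}-\log2 .
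\end{equation}
For large $d_0$, we have $q\geq1$, $h\geq3$, $h\gtrsim dr$ and $qh\gtrsim\kf^2$. So (b) holds, and $\Delta^2\le qh/(6T)$ for small $c$. Condition (c) is trivial.

\emph{Case 2: $\kc>\kf$ (uncertain core).} Eqn.~\eqref{eqn:kappa} now forces $d\le r^N$, so $r\geq d_0^{1/N}$ is large. Let $k:=\rho-2$ and $M:=\lfloor(d-r)/(r-1)\rfloor$, which satisfies $d/(4r)\le M\le2d/r$. Let $E_0:=[e_1,\dots,e_{r-1}]\in\Rb^{d\times(r-1)}$. Form matrices $E_1,\dots,E_M$ of the same size from disjoint sets of the vectors $e_{r+1},\dots,e_d$.

Let $\Dc$ be the order-$N$ tensor of mode length $r-1$ with ones on its diagonal and zeros elsewhere. Its orthogonal complement $\Dc^\perp$ has dimension $p:=(r-1)^N-1$. Set $\alpha:=(\Delta/\omega)^{1/(\rho-1)}\le\eta_T/(2^NC)\le1$, and let $\Ec$ be uniform on the sphere of radius $\omega\alpha$ in $\Dc^\perp$. With $\Rc:=e_r^{\otimes N}$, define for each $i\in[M]^k$ the prior $\mu_i$ by
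\[
\Xc:=\tfrac C2\Rc+(2\omega\Dc+\Ec)\times_{n\le k}(E_0+\alpha E_{i_n})\times_{n>k}E_0 .
\]
There are $J=M^k$ priors, so $J=1$ when $k=0$. Let $\Xc_0:=\frac C2\Rc+2\omega\Dc\times_{n\in[N]}E_0$. Then
\begin{equation}\label{eqn:dist2}
\|\Xc-\Xc_0\|_F^2=\omega^2\alpha^2+\big((1+\alpha^2)^k-1\big)\big(4(r-1)+\alpha^2\big)\omega^2\le2^{N+1}r\omega^2\alpha^2\le\eta_T^2 .
\end{equation}
Let $F^i:=\{\Bc\times_{n\le k}E_{i_n}\times_{n>k}E_0:\Bc\in\Dc^\perp\}$. These spaces are orthogonal to each other, to $\Rc$ and to $\Xc_0$. Under $\mu_i$, the tensor $\Zc$ is the copy of $\alpha^k\Ec$ in $F^i$. It is uniform on the sphere of radius $\omega\alpha^{k+1}=\Delta$, which proves (a).

If $\dim L\le q:=\lfloor p/16\rfloor$, then $\Eb\|P_L\Zc\|_F\le\Delta/4$. Viewing $\Zc/\Delta$ as a column of a Haar element of $SO(p)$, Lemma~\ref{lem:haar} gives (b) with $h:=(p-2)/384$. For large $d_0$, we have $q\geq1$, $h\geq3$ and $Jqh\gtrsim(d/r)^{\rho-2}r^{2N}=\kc^2$. Hence $\Delta^2\le Jqh/(6T)$ for small $c$. Finally, $\kc\le d^N$, $J\le d^N$ and $T\geq2d^{5N}$ give
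\begin{equation}\label{eqn:fourth}
T\Delta^4\le d^{4N}/T\le1/(2J),
\end{equation}
which proves (c).
\end{proof}

To allow one-hot actions, the priors must be rotated so that single elements reveal little.
\begin{lemma}\label{lem:flat}
Let $c_N:=2(6N)^N$, let $\Yc$ be a fixed tensor, and let $O_1,\dots,O_N$ be independent Haar orthogonal $d\times d$ matrices. With probability at least $3/4$,
\[
\|\Yc\times_{n\in[N]}O_n\|_\infty^2\le c_N\,d^{1/3-N}\|\Yc\|_F^2 .
\]
\end{lemma}
\begin{proof}
A uniform unit vector $x\in\Rb^d$ has $\Eb x_1^{2j}\le(2j/d)^j$. Minkowski's inequality, applied over the rows of a matrix $B$, then gives $\Eb\|Bx\|_2^{2j}\le(2j/d)^j\|B\|_F^{2j}$. Each element of the rotated tensor is the contraction of $\Yc$ with $N$ independent uniform unit vectors. Applying the last bound one mode at a time shows that its $2j$-th moment is at most $(2j/d)^{Nj}\|\Yc\|_F^{2j}$. Take $j=3N$. By Markov's inequality and a union bound over the $d^N$ elements, the failure probability is at most $2^{-3N}$.
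\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For the upper bound, use Corollary~\ref{col:upper} and Example~\ref{exp:onehot} with $\delta=\delta_1=1/T$. The failure event adds at most $4C$ to the expected regret. The term $CT_1$ is at most $T^{2/5}\log T$ times a polynomial in $d$, $C$ and $1/\omega$. Beyond a polynomial threshold, both contributions are at most $\sqrt T$, and the logarithm in the corollary is $O(\log T)$.

For the lower bound, the horizon conditions of Theorem~\ref{thm:lower} with $\rho=3$ also hold beyond a polynomial threshold. We reuse its priors, now with $\Ob$ equal to the set of one-hot tensors. An orthogonal change of basis in each mode preserves $\mathfrak X(C,\omega)$ and conditions (a) and (b). It remains to choose the bases and to check (c) and the bound on $\|\Xc\|_\infty$. For $\rho=3$, the inequality $\kf\geq\kc$ is equivalent to $d\geq r^{\max\{3/2,N-2\}}$.

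\emph{Case 1: $\kf\geq\kc$.} Apply Lemma~\ref{lem:flat} to $\Xc_0$ and to $\Xc-\Xc_0$, with rotations independent of $\Xc$. Both conclusions hold with joint probability at least $1/2$. By Fubini's theorem, there are fixed rotations for which both hold with prior probability at least $1/2$. Use these rotations and condition the prior on that event. The factor $\frac12$ in Eqn.~\eqref{eqn:spread1} ensures that (b) still holds. For large $d_0$,
\[
\|\Xc\|_\infty\le\sqrt{c_N}\,d^{1/6-N/2}(C/2+\omega)\le C/10 .
\]
Here $k=2$, so Eqn.~\eqref{eqn:dist1} gives $\|\Xc-\Xc_0\|_F^2\le2C\Delta$, and we may take $\sigma^2=2c_Nd^{1/3-N}C\Delta$. Since $r\le d^{2/3}$ and $1\le m\le N-2$, we have $d^2r^m\le d^{N-1/3}$. Therefore
\[
\psi=8c_Nc^2d^{1/3-N}\cdot d^3r^{m+1}\le8c_Nc^2\,dr\le h/4
\]
for small $c$, which is (c).

\emph{Case 2: $\kc>\kf$.} By hypothesis, $C\geq r^{4N}\omega$. Rotate each mode so that $e_r$ is mapped to $d^{-1/2}(1,\dots,1)$. Since $d$ and $r$ are large,
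\[
\|\Xc\|_\infty\le\tfrac C2d^{-N/2}+2\sqrt r\,\omega+\omega\le C/10 .
\]
Here $\Delta=\omega\alpha^2$, so Eqn.~\eqref{eqn:dist2} allows $\sigma^2=2^{N+1}r\omega\Delta$. Using $J\le2d/r$, $\kc^2=dr^{2N-1}$ and $d\le r^N$, we get
\[
J\psi\le2^{N+4}c^2\,d^2r^{2N-1}\,\omega/C\le2^{N+4}c^2\le1/2
\]
for small $c$. Together with Eqn.~\eqref{eqn:fourth} and $h\geq3$, this gives (c).

In both cases, Lemma~\ref{lem:adversary} yields $\mathfrak R(T)\geq\Delta T/6\gtrsim\kappa_3\sqrt T$.
\end{proof}

\section{Discussion and Future Directions}
\noindent\textbf{Fixed action sets.} The upper bounds apply to fixed, random and adaptive action sets alike, but the lower bounds need adaptivity. For unstructured linear bandits with finite menus, adaptivity changes the minimax rate \cite{jin2026nearly}. The optimal coefficient for tensor action sets fixed in advance is not determined here.

\noindent\textbf{Computation.} \alg{} solves a fixed-point problem over an exponentially large net, so its guarantee is statistical. The variant in Section~\ref{sec:geometry} uses the same bandit routine as \tofu{} and obtains part of the gain. We do not give a polynomial-time algorithm that attains $\kappa_3$.

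\noindent\textbf{Remaining gaps.} One logarithmic factor separates the bounds in Theorem~\ref{thm:minimax}. That theorem also omits well-conditioned tensors with $d<r^{\max\{3/2,N-2\}}$. In this range, Theorem~\ref{thm:lower} still shows that the coefficient in Theorem~\ref{thm:upper} is optimal, but unlimited access to one-hot actions might permit a smaller coefficient that depends on $C/\omega$.

\end{document}
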